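# Limits of Canonical Models for Bound-Founded Answer Set Programming with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar et al. characterize *clingo*[DL] in a many-sorted Bound-founded Logic of Here-and-There. Under the usual order on the integers, their translation keeps at most one stable model per *class*, that is, among the valuations that define the same variables and satisfy the same body atoms. With general linear constraints, the same order can leave exponentially many. Since the logic admits any partial order on each sort, we ask how much a better choice of orders can achieve.

We consider programs of size $n$ with a fixed number $k\ge2$ of integer variables, each with an order chosen in advance. For every choice, some program has $\Omega(n^{k-2})$ stable models in one class. The bound rises to $\Omega(n^{k-1})$ if one variable, such as a cost, keeps the usual order. This second bound is tight: suitable orders for the other variables leave $O(n^{k-1})$ stable models in every class of every program. We also give explicit orders with a larger polynomial bound, under which the stable models of programs without propositional atoms are computable in polynomial time.

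## 1 Introduction

Hybrid systems for Answer Set Programming (ASP) must decide how many numeric solutions to report. The systems *clingcon* [2] and *flingo* [7] handle linear constraints and admit every satisfying assignment. The system *clingo*[DL] [13] handles difference constraints and represents each class of solutions by one canonical assignment.

Cabalar et al. [5] explain this difference in a many-sorted variant of the Bound-founded Logic of Here-and-There ($\mathrm{HT}_b$; [6], cf. [1]). In their account, *clingcon* and *flingo* leave the integers unordered, whereas *clingo*[DL] orders them by $\le$. They show that extending an order can only remove stable models, and that $\le$ yields exactly the canonical models of *clingo*[DL].

In this paper, we examine how far this reduction extends to linear constraints. The framework allows a different order for every sort, so a failure of $\le$ does not settle the matter. For illustration, consider the two facts

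$$y-x\le-10^9 \qquad\text{and}\qquad x+y\ge10^9 \tag{1}$$

as separate programs over non-negative integers. Under $\le$, the first has one stable model and the second has $10^9+1$. Now let $x$ keep its order, and compare values of $y$ of similar length by reading their binary digits from right to left. With the precise definition of Section 5, the second program has 33 stable models, and one of them still gives $x$ its least possible value.

We bound what any such choice can achieve for programs of size $n$ with a fixed number $k\ge2$ of integer variables. The table gives the worst-case number of stable models in one class.

| Orders on $x_1,\dots,x_k$ | Stable models per class | |
|---|---|---|
| arbitrary partial orders | $\Omega(n^{k-2})$ | Theorem 1 |
| $\le$ on $x_1$, the others arbitrary | $\Omega(n^{k-1})$ | Theorem 1 |
| $\le$ on $x_1$, the others suitably chosen | $O(n^{k-1})$ | Theorem 2 |
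| $\le$ on $x_1$, explicit digit orders on the others | $O(n^{k(k-1)}\log^{k-1}n)$ | Theorem 3 |

Thus the optimum is $\Theta(n^{k-1})$ whenever one variable is minimized in the usual sense. The bounds hold whether body constraints are external, as in *clingo*[DL], or founded, as in the new semantics of [5]. They concern the translation of [5], where each integer variable is one variable of the logic and the orders do not depend on the program.

Our arguments count Pareto-minimal integer points of polyhedra. For the usual order, De Loera, Hemmecke and Köppe [10] count such points efficiently in fixed dimension, although there may be exponentially many. Polynomial bounds on the *expected* number of Pareto optima are known for $2^n$ independent random points [4] and for perturbed linear objectives [16]. We need more, since one choice of orders must serve all programs at once. The exponent $k-1$ also governs the number of vertices of integer hulls [9, 3], where no orders are involved. We are not aware of earlier bounds that range over the orders themselves.

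Section 2 recalls the logic, and Section 3 defines programs and their classes. Section 4 gives the lower bounds, Section 5 the two constructions, and Section 6 the remaining questions. All proofs are in the appendix.

## 2 Many-sorted $\mathrm{HT}_b$ over ordered integers

We use the following instance of the logic of [5]. There are integer variables $x_1,\dots,x_k$, where $x_i$ has its own sort with domain $\mathbb Z$ and partial order $\preceq_i$. There are also propositional variables with domain $\{\mathbf t\}$. Only the orders vary below, so we write a *signature* as $\Sigma=(\preceq_1,\dots,\preceq_k)$.

A *valuation* is a partial assignment of domain elements to variables. We write $h\preceq t$ if $\mathit{dom}(h)\subseteq\mathit{dom}(t)$ and $h(x_i)\preceq_i t(x_i)$ for all $x_i\in\mathit{dom}(h)$. This is the inclusion of downward closures used in [5].

An *interpretation* is a pair $\langle h,t\rangle$ with $h\preceq t$. It satisfies an atom if both $h$ and $t$ do. It satisfies $\varphi\to\psi$ if, for each $v\in\{h,t\}$, $\langle v,t\rangle\models\varphi$ implies $\langle v,t\rangle\models\psi$. The connectives $\bot$, $\wedge$ and $\vee$ are as usual. Negation $\neg\varphi$ stands for $\varphi\to\bot$, and its truth depends only on $t$.

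A valuation $t$ is a *$\Sigma$-stable model* of a theory $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and no $h\preceq t$ other than $t$ has $\langle h,t\rangle\models\Gamma$.

For $S\subseteq\mathbb N^k$, let $\operatorname{Min}S$ be the set of minimal elements of $S$ in the product order. An element that is minimal after extending the orders was already minimal before.

## 3 Logic programs with linear constraints

**Syntax.** A *linear atom* has the form $\sum_{i\in I}a_ix_i\le d$ with integers $a_i,d$. A valuation satisfies it if it defines all $x_i$ with $i\in I$ and the inequality holds. The *complement* $\overline{c}$ of this atom $c$ is $\sum_{i\in I}-a_ix_i\le-d-1$. A propositional atom is satisfied if its variable is defined.

The head of a *rule* is an atom or $\bot$. Its body consists of atoms, each preceded by at most two negations. A *program* is a finite set of rules, and its *size* is the length of its text over a fixed alphabet, with numbers in binary. An equation used as a fact abbreviates two facts. Throughout, $k$ is fixed, and constants in asymptotic notation may depend on it.

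**Semantics.** Let $P$ be a program and $E$ a set of linear atoms occurring in its bodies. Following [5], the theory $\Gamma(P,E)$ consists of

1. the rules of $P$, read as implications,
2. the axioms $\mathit{def}(x_i)\to x_i\ge0$, which make both valuations of a model non-negative, and
3. the axioms $c\vee\overline c$ for $c\in E$.

Here $\mathit{def}(x_i)$ says that $x_i$ is defined. Taking all linear body atoms for $E$ treats them as external, as *clingo*[DL] does. Taking $E=\emptyset$ gives the founded semantics. If $P$ consists of linear facts, its stable models are the minimal non-negative solutions over the variables occurring in $P$.

**Classes.** Two valuations belong to the same *class* of $P$ if they have the same domain and satisfy the same body atoms. These are the conditions under which [5] compares two solutions of *clingo*[DL]. For a class $C$, let

$$\operatorname{Mod}(C)=\{t\in C\mid\langle t,t\rangle\models\Gamma(P,E)\}.$$

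We regard this as a subset of $\mathbb N^k$ by dropping the propositional variables and entering $0$ for undefined integer variables.

Call a subset of $\mathbb N^k$ *$n$-polyhedral* if it is defined by finitely many linear inequalities whose integer coefficients and constants have absolute value at most $2^n$. A class determines which rule bodies hold. Hence, if $P$ has size at most $n$, every non-empty $\operatorname{Mod}(C)$ is $n$-polyhedral. It is described by body atoms or their complements, the linear heads of the applicable rules, and $x_i=0$ for undefined variables.

The characterization in Theorem 2 of [5] carries over to linear atoms and arbitrary orders.

**Lemma 1.** *Let $\Sigma$ be a signature and $C$ a class of $P$.*

1. *Every $\Sigma$-stable model of $\Gamma(P,E)$ in $C$ is minimal in $\operatorname{Mod}(C)$.*
2. *The converse holds if $E$ contains all linear body atoms and $C$ contains a stable model under the identity orders.*

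So with external body atoms, orders that are well-founded on $\mathbb N$ lose no class of the unordered semantics. If $\preceq_1$ is $\le$, they also retain the least value of $x_1$ in each such class. All orders constructed in Section 5 are well-founded on $\mathbb N$.

The *multiplicity* $\mu_\Sigma(n)$ is the largest number of $\Sigma$-stable models of $\Gamma(P,E)$ in one class, over all $P$ of size at most $n$ and all $E$. It may be infinite.

For difference constraints, $\operatorname{Mod}(C)$ is closed under pointwise minimum, so the usual orders leave at most one stable model per class. For linear constraints, the facts $x_1+x_2\ge d$ show that the same orders have multiplicity $2^{\Omega(n)}$.

## 4 Lower bounds for arbitrary orders

For any two orders, one of the sets $\{(0,1),(1,0)\}$ and $\{(0,0),(1,1)\}$ is an antichain. Both are definable by linear facts. Pairing up the variables therefore gives a program of size $O(k\log k)$ with $2^{\lfloor k/2\rfloor}$ stable models in one class, whatever the signature. This is why we fix $k$.

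For two variables, difference constraints and sums place opposite demands on an order.

**Proposition 1.** *Let $x$ be ordered by $\le$ and $y$ by any partial order, and let $N\ge1$. Suppose that for all $0\le a<N$, the program $\{y-x=a,\ y\le N-1\}$ has at most $T$ stable models and the program $\{x+y=a\}$ has at most $U$.*

*Then, $\binom{T+U}{T}>N$.*

In particular, $T+U>\log_2N$. Moreover, if $T$ is bounded by a constant, then $U=\Omega(N^{1/T})$. Next to a variable with the usual order, one must therefore give up a bounded number of models for difference constraints with bounds in order to avoid exponentially many for sums.

With more variables, the logarithmic factors multiply.

**Theorem 1.** *Let $k\ge2$ and let $\Sigma=(\preceq_1,\dots,\preceq_k)$ be any signature. Then,*

1. *$\mu_\Sigma(n)=\Omega(n^{k-2})$, and*
2. *$\mu_\Sigma(n)=\Omega(n^{k-1})$ if $\preceq_1$ is $\le$.*

*The constants do not depend on $\Sigma$, and both bounds are witnessed by programs of $k+2$ facts.*

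The proof uses $x_1$ as the quotient in a division by a prime. This lets two inequalities select a pairwise independent random set of values for the other variables, and in expectation such a set has many minimal elements under any orders. If $x_1$ has the usual order, it can measure a distance at the same time, which gives the additional factor $n$. Since the witnesses have no rule bodies, the treatment of body atoms plays no role.

## 5 Orders with few stable models

**Graded orders.** Partition $\mathbb N$ into the *blocks*

$$G_0=\{0,1\},\qquad G_j=\{u\mid 2^{2^{j-1}}\le u<2^{2^j}\}\quad(j\ge1).$$

An order is *graded* if it is total on $\mathbb N$ and puts each block before the next. The usual order is an example. The position of negative integers is irrelevant because of the non-negativity axioms. Graded orders keep the values in stable models short, even when there are infinitely many solutions.

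**Lemma 2.** *For each $n$, there is a set $V_n=G_0\cup\dots\cup G_J$ of cardinality $2^{O(n)}$ such that $\operatorname{Min}S\subseteq V_n^k$ for all $n$-polyhedral sets $S$ and all graded orders $\preceq_1,\dots,\preceq_k$.*

**Random orders.** A *random graded order* arranges each block uniformly at random, independently of the other blocks. To handle all programs at once, we need an exponentially small tail for arbitrary sets, whose points may share coordinates.

**Lemma 3.** *Let $V=G_0\cup\dots\cup G_J$, $S\subseteq V^k$ and $\theta\ge1$. Let $\preceq_1$ be $\le$, and let $\preceq_2,\dots,\preceq_k$ be independent random graded orders. Then,*

$$\Pr\big[\,|\operatorname{Min}S|>\theta^{k-1}\big]\le(k-1)\,|V|^k\,2^{-\theta}.$$

This yields an upper bound matching the second part of Theorem 1.

**Theorem 2.** *Let $k\ge2$. There are graded orders $\preceq_2,\dots,\preceq_k$ such that $\Sigma=(\le,\preceq_2,\dots,\preceq_k)$ has $\mu_\Sigma(n)=O(n^{k-1})$.*

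Without an assumption on $\preceq_1$, Theorems 1 and 2 differ by a factor $n$. The difference disappears when remainders can be constrained without spending a variable on the quotient.

**Proposition 2.** *Let $k\ge2$, and let rule heads also include congruences $\sum_ia_ix_i\equiv d\pmod q$.*

*Then, every signature has multiplicity $\Omega(n^{k-1})$, and Theorem 2 remains true.*

**Digit orders.** Theorem 2 provides no algorithm. For an explicit alternative, we borrow the digit reversal underlying Halton's sequences [12]. The *digit order* for a prime $p$ is the following graded order. Of two numbers in the same block, the earlier one has the smaller digit at the lowest position where their base-$p$ expansions differ. For $p=2$, it begins

$$0,1\ \mid\ 2,3\ \mid\ 8,4,12,10,6,14,9,5,13,11,7,15\ \mid\ 128,64,192,\dots$$

Consider again $x+y\ge10^9$ from (1), with $x$ ordered by $\le$ and $y$ as above. The stable models correspond to the positions where $\min(y,10^9)$ reaches a new maximum along this list. The blocks $G_0,\dots,G_4$ contribute $2,2,4,8,16$ positions. The first element $2^{31}$ of $G_5$ contributes the last one, for a total of 33.

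**Theorem 3.** *Let $k\ge2$ and let $p_2,\dots,p_k$ be the first $k-1$ primes. Let $\Sigma$ order $x_1$ by $\le$ and each other $x_i$ by the digit order for $p_i$. Then,*

1. *$\mu_\Sigma(n)=O(n^{k(k-1)}\log^{k-1}n)$;*
2. *from $P$ one can compute in polynomial time a list of valuations that contains the integer part of every $\Sigma$-stable model of $\Gamma(P,E)$;*
3. *if $P$ has no propositional atoms, the $\Sigma$-stable models of $\Gamma(P,E)$ can be computed in polynomial time.*

This construction relies on having several sorts. Suppose that $y$ and $z$ both have the digit order for $2$. The solutions of $y+z=2^{2^j}-1$ in $G_j\times G_j$ have complementary digits, so they form an antichain of exponential size.

## 6 Conclusion

We have studied how far the canonical models of *clingo*[DL] extend to linear constraints within many-sorted $\mathrm{HT}_b$. With at least two integer variables, no choice of orders guarantees a single model per class. For a fixed number $k$ of variables, however, the exponential number left by the usual order can be avoided. If one variable keeps that order, the optimal multiplicity is $\Theta(n^{k-1})$. The same holds without this assumption when congruences are allowed in heads.

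Two questions remain open. For inequalities alone and unrestricted orders, we have only located the optimum between $\Omega(n^{k-2})$ and $O(n^{k-1})$. Also, we do not know whether the exponent $k-1$ can be attained by orders that admit the algorithms of Theorem 3.

## Appendix: Proofs

Intervals such as $[0,N)$ consist of integers unless stated otherwise.

### Proof of Lemma 1

Write $\Gamma=\Gamma(P,E)$.

(1) Let $h,t\in\operatorname{Mod}(C)$ with $h\preceq t$. Every body literal, every atom of $E$ and every complement of such an atom has the same truth value in $\langle h,h\rangle$, $\langle h,t\rangle$ and $\langle t,t\rangle$. The head of a rule with a true body holds in both $h$ and $t$. Thus $\langle h,t\rangle\models\Gamma$, and if $t$ is stable then $h=t$.

(2) Let $s\in C$ be stable under the identity orders, let $t\in\operatorname{Mod}(C)$, and let $\langle h,t\rangle\models\Gamma$. It suffices to show $h\in\operatorname{Mod}(C)$.

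By the axioms $c\vee\overline c$, the valuation $h$ defines all variables of linear body atoms and agrees with $t$ on these atoms. Let $s'$ be the restriction of $s$ to $\mathit{dom}(h)$. Then $\langle s',s\rangle$ satisfies both groups of axioms, and it satisfies the same body literals as $\langle h,t\rangle$.

Suppose a rule body holds in these two interpretations. Then the head holds in $h$, so its variables lie in $\mathit{dom}(h)$. The head also holds in $s$, and hence in $s'$. Thus $\langle s',s\rangle\models\Gamma$, and stability of $s$ gives $\mathit{dom}(h)=\mathit{dom}(s)=\mathit{dom}(t)$.

So $h\in C$. Since $h$ is non-negative and satisfies the heads of all applicable rules, $h\in\operatorname{Mod}(C)$. ∎

### Proof of Proposition 1

Extend the order of $y$ to a total order on $[0,N)$. In a walk through consecutive integers, call a value a *record* if it precedes, in this order, all values met before it. The records of the walk from $a$ up to $N-1$ give stable models of the first program. Those of the walk from $a$ down to $0$ give stable models of the second.

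Let $f(T,U)$ be the largest length of a subinterval in which every upward walk has at most $T$ records and every downward walk at most $U$. A starting point is always a record, so $f(0,U)=f(T,0)=0$.

Split a non-empty such interval at its least element in the total order. That element adds a record to every upward walk through the lower part, and to every downward walk through the upper part. Hence

$$f(T,U)\le f(T-1,U)+1+f(T,U-1).$$

By induction, $N\le f(T,U)\le\binom{T+U}{T}-1$. ∎

### Proof of Theorem 1

Put $m=k-1$, and write $z$ for $x_1$ and $y=(y_1,\dots,y_m)$ for the other variables. For $\ell\ge1$, let

$$R=2^\ell,\qquad N=R^2,\qquad w=R/2,\qquad M=mN.$$

Choose a prime $p$ with $N<p<2N$. Then $\rho=w/p$ lies between $1/(4R)$ and $1/(2R)$. Extend the orders of $y_1,\dots,y_m$ to total orders on $[0,N)$.

*A random set.* We use linear hashing [8] and the isolation estimate familiar from [19]. Choose $\lambda\in[0,p)^m$ and $c\in[0,p)$ uniformly, and let

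$$H=\{y\in[0,N)^m\mid(\lambda\cdot y+c)\bmod p<w\}.$$

The residues belonging to any two distinct points are uniform and independent. Hence, whenever $y\in Y\subseteq[0,N)^m$ and $|Y|\le R$,

$$\Pr[H\cap Y=\{y\}]\ \ge\ \rho-R\rho^2\ \ge\ \rho/2. \tag{2}$$

Let $A$ be the number of $m$-tuples of positive integers with product at most $R$. Choose $r_1,\dots,r_{m-1}\le R^{1/m}$ freely. This leaves at least $R/(2r_1\cdots r_{m-1})$ choices for $r_m$. Therefore

$$A\ge\frac R2\Big(\frac{\ln R}{m}\Big)^{m-1},\qquad\text{so}\qquad A\rho=\Omega(\ell^{m-1}). \tag{3}$$

*The programs.* For $a\in[0,N)$ and $\varepsilon\in\{1,-1\}$, take the $k+2$ facts

$$y_i\le N-1\quad(1\le i\le m),\qquad \varepsilon(y_1-a)\ge0,$$

$$0\le\lambda\cdot y+c-pz+pM\varepsilon(y_1-a)\le w-1.$$

They have size $O(\ell)$. Their non-negative solutions are the pairs $(z,y)$ with $y\in H$, $\varepsilon(y_1-a)\ge0$ and

$$z=q(y)+M\varepsilon(y_1-a),\qquad\text{where } q(y)=\lfloor(\lambda\cdot y+c)/p\rfloor\in[0,M). \tag{4}$$

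All solutions lie in one class, and $y$ determines $z$.

*Part 1.* Take $a=0$ and $\varepsilon=1$. For $y\in[0,N)^m$, let $Y$ be the set of $y'\in[0,N)^m$ with $y'\preceq y$. Its cardinality is the product of the ranks of the coordinates of $y$. So exactly $A$ points $y$ have $|Y|\le R$.

If $H\cap Y=\{y\}$, then $y$ gives a minimal solution, whatever the order on $z$. By (2) and (3), the expected number of stable models is at least $A\rho/2=\Omega(\ell^{k-2})$.

*Part 2.* Let $z$ be ordered by $\le$. Choose $a$ and $\varepsilon$ uniformly, independently of each other and of $\lambda,c$. A *dyadic interval* has the form $[u2^j,(u+1)2^j)$. For a pair $(a',y)\in[0,N)\times[0,N)^m$, let $I$ be the smallest dyadic interval containing $a'$ and $y_1$, and let

$$Y=\{y'\in I\times[0,N)^{m-1}\mid y'\preceq y\}.$$

Call the pair *good* if $|I|\ge2R$ and $|Y|\le R$.

Each dyadic $I\subseteq[0,N)$ with $|I|\ge2R$ arises from exactly $A|I|/2$ good pairs. Indeed, ranking the first coordinate within $I$ gives $A$ choices for $y$, and $a'$ is any point in the half of $I$ not containing $y_1$. There are $\ell$ possible lengths of $I$, and $N/|I|$ intervals of each length. So there are $\ell AN/2$ good pairs.

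Fix a good pair. By (2), with probability at least $\frac1{2N}\cdot\frac\rho2$ we have

$$a=a',\qquad \varepsilon(y_1-a)>0,\qquad H\cap Y=\{y\}.$$

In that case $y$ gives a solution $(z,y)$, and this solution is minimal. To see this, let $(z',y')\preceq(z,y)$ be a solution. Since $z'\le z$, equation (4) gives $0\le\varepsilon(y_1'-a)\le\varepsilon(y_1-a)$. Thus $y'_1\in I$, so $y'\in H\cap Y$ and $y'=y$.

The expected number of stable models is therefore at least $\ell A\rho/8=\Omega(\ell^{k-1})$.

In both parts some outcome attains the expectation. Taking $\ell$ to be a small constant multiple of $n$ completes the proof. ∎

### Proof of Lemma 2

Let $Q\subseteq\mathbb R^k_{\ge0}$ be the polyhedron defining $S$, and put $\Delta=k!\,2^{kn}$. We use the decomposition theorem for polyhedra, Cramer's rule and Carathéodory's theorem (see [17]). They show that every $x\in Q$ has the form

$$x=q+c_1r_1+\dots+c_kr_k,$$

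where $q\in Q$, the $c_m$ are non-negative reals, the $r_m$ are integer vectors in the recession cone of $Q$, and all entries of $q$ and the $r_m$ lie between $0$ and $\Delta$.

Let $x\in\operatorname{Min}S$. Put $B_0=1$ and $B_{j+1}=((k+1)\Delta B_j)^2$. One of the $k+1$ real intervals $[B_j,B_{j+1})$ with $0\le j\le k$ contains no $c_m$. For this $j$, let

$$y=x-\sum_{c_m\ge B_{j+1}}\lfloor c_m\rfloor r_m.$$

Then $y\in S$, and its entries are at most $u=(k+1)\Delta B_j$, where $u\ge2$. If $x_i\ne y_i$, then $x_i\ge B_{j+1}=u^2$, so $x_i$ lies in a later block than $y_i$. Hence $y\preceq x$, and minimality gives $x=y$.

The entries of $x$ are thus at most $(k+1)\Delta B_k=2^{O(n)}$. Completing the block containing this bound at most squares it. ∎

### Proof of Lemma 3

Let $N=|V|=2^{2^J}$. We use induction on $k$ and backwards analysis [18]. For $k=1$ there is at most one minimal element.

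For $k\ge2$, list $V$ as $v_1,\dots,v_N$ in the order $\preceq_k$, and put

$$S_j=\{y\in V^{k-1}\mid(y,v_i)\in S\text{ for some }i\le j\},\qquad Y_j=|(\operatorname{Min}S_j)\setminus S_{j-1}|.$$

If $(y,v_j)$ is minimal in $S$, then $y$ is counted by $Y_j$. Hence $|\operatorname{Min}S|\le\sum_jY_j$.

Let $T=\theta^{k-2}$. The sets $S_j$ depend only on $\preceq_k$. Conditioning on that order and applying the induction hypothesis to each of them gives

$$\Pr\big[\,|\operatorname{Min}S_j|>T\text{ for some }j\big]\le(k-2)N^k2^{-\theta}. \tag{5}$$

Let $Z_j=Y_j/T$ if $|\operatorname{Min}S_j|\le T$, and $Z_j=0$ otherwise. Then $0\le Z_j\le1$.

Condition on the first $k-1$ orders and on $v_{j+1},\dots,v_N$. This determines $S_j$, its minimal elements, and $Z_{j+1},\dots,Z_N$. If $j$ is the $i$-th position of its block, then $v_j$ is uniform among $i$ candidates. A given $y\in\operatorname{Min}S_j$ lies outside $S_{j-1}$ for at most one candidate. So the conditional expectation of $Z_j$ is at most $1/i$. Since $2^{Z_j}\le1+Z_j$, that of $2^{Z_j}$ is at most $1+1/i$.

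Applying this for $j=1,2,\dots,N$ in turn yields

$$\mathbb E\big[2^{Z_1+\dots+Z_N}\big]\le\prod_{g=0}^J\prod_{i=1}^{|G_g|}\Big(1+\frac1i\Big)=\prod_{g=0}^J(|G_g|+1)\le4\prod_{g=1}^J2^{2^g}=N^2.$$

By Markov's inequality, $\sum_jZ_j>\theta$ has probability at most $N^22^{-\theta}\le N^k2^{-\theta}$. Outside this event and the one in (5), we have $|\operatorname{Min}S|\le T\theta=\theta^{k-1}$. ∎

### Proof of Theorem 2

There are $2^{O(n)}$ programs of size at most $n$. For each, a non-empty set $\operatorname{Mod}(C)\subseteq\mathbb N^k$ is determined by the defined integer variables and by the atoms and complements in its description. So $2^{O(n)}$ sets $S$ arise altogether, and they do not depend on the orders.

Choose the orders as in Lemma 3. By Lemma 2, $\operatorname{Min}S\subseteq\operatorname{Min}(S\cap V_n^k)$. Apply Lemma 3 to each $S\cap V_n^k$ with $\theta=cn$. If the constant $c$ is large enough, then for every $n\ge1$ the probability that some such $S$ has more than $(cn)^{k-1}$ minimal elements is at most $2^{-n-1}$.

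These probabilities sum to at most $1/2$, so some choice of orders succeeds for all $n$. Lemma 1(1) then gives $\mu_\Sigma(n)\le(cn)^{k-1}$. ∎

### Proof of Proposition 2

For the lower bound, repeat Part 1 of the proof of Theorem 1 with $m=k$, $N=2R$ and $w=1$. Again $\rho$ lies between $1/(4R)$ and $1/(2R)$. The set $H$ is now defined without $z$, by the facts $y_i\le N-1$ and $\lambda\cdot y\equiv-c\pmod p$. By (2) and (3), its expected number of minimal elements is $\Omega(\ell^{k-1})$.

For the upper bound, the description of $\operatorname{Mod}(C)$ may now include congruences. The product of their moduli is at most $2^n$. In the proof of Lemma 2, multiply $\Delta$ and the vectors $r_m$ by this product, and rescale the $c_m$ accordingly. Then $y$ satisfies the same congruences as $x$, so the lemma still holds. Lemma 1(1), Lemma 3 and the count in the proof of Theorem 2 are unaffected. ∎

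### Proof of Theorem 3

We use two published results.

- *Khinchin's flatness theorem* (see [14]). For each $d$ there is a constant $\omega_d$ with the following property. If a non-empty compact convex set $K\subseteq\mathbb R^d$ avoids a coset of a lattice $\Lambda$ of rank $d$, then some non-zero linear form is integral on $\Lambda$ and varies by at most $\omega_d$ on $K$.
- *Lenstra's theorem* [15]. For a fixed number of variables, integer solvability of linear inequalities is decidable in polynomial time.

**Lemma 4.** *Let $V=G_0\cup\dots\cup G_J$, $\ell=\log_2|V|$ and $j_2,\dots,j_k\le J$. Let $K$ be a compact convex subset of the convex hull of $V\times G_{j_2}\times\dots\times G_{j_k}$. Let $L=a+\Lambda$ be a coset of a subgroup of $\mathbb Z^k$ of rank $d$.*

*Then, under the orders of Theorem 3, $|\operatorname{Min}(K\cap L)|\le(c\,\ell^{k-1})^d$, where $c\ge1$ depends only on $k$.*

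*Proof.* We use induction on $d$. Call a coordinate $i\ge2$ *active* if it is not constant on $L$. If none is active, then $K\cap L$ is a chain and the claim holds. This covers $d=0$.

Otherwise, we cover the minimal elements by $c\,\ell^{k-1}$ hyperplanes of the affine hull of $L$. Each hyperplane that meets $L$ does so in a coset of smaller rank, and minimal elements remain minimal in subsets. The claim then follows by induction.

*Depths.* An active coordinate $i$ takes the values $a_i+g_i\mathbb Z$ on $L$, for some $g_i\ge1$. Let $p_i^{e_i}$ be the largest power of $p_i$ dividing $g_i$, and let $\alpha_i=a_i\bmod p_i^{e_i}$. For $x\in L$, define the *depth* $\nu_i(x)\ge e_i$ as the exponent of $p_i$ in $x_i-\alpha_i$. It is infinite if $x_i=\alpha_i$.

Let $x\in K\cap L$. Then $0\le x_i-\alpha_i<|V|$, so a finite depth is less than $\ell$. Reading from position $0$, the base-$p_i$ expansion of $x_i$ starts with the $e_i$ digits of $\alpha_i$. Its next non-zero digit is at position $\nu_i(x)$. Consequently, for $x,y\in K\cap L$,

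$$\nu_i(y)>\nu_i(x)\quad\text{implies}\quad y_i\prec_ix_i. \tag{6}$$

The points with some infinite depth lie in at most $k-1$ hyperplanes $x_i=\alpha_i$. There are at most $\ell^{k-1}$ vectors $\delta$ of finite depths. Fix one for which the set $M_\delta$ of minimal elements with these depths is non-empty.

*A set without deeper points.* Call $y\in L$ *deeper* if $\nu_i(y)>\delta_i$ for all active $i$. Choose $x^*\in M_\delta$ with the largest first coordinate, and let

$$K'=\{x\in K\mid x_1\le x_1^*\}.$$

This set contains $M_\delta$. It contains no deeper point, because by (6) such a point would be strictly below $x^*$.

*A coset of deeper points.* For each active $i$, the number $\gcd(g_i,p_i^{\delta_i+1})=p_i^{e_i}$ divides $\alpha_i-a_i$. So some $y^{(i)}\in L$ has $\nu_i(y^{(i)})>\delta_i$. The primes are distinct, so the Chinese remainder theorem gives integers $c_i$ that are $1$ modulo $p_i^{\delta_i+1}$ and $0$ modulo $p_m^{\delta_m+1}$ for the other active $m$. Then

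$$y=a+\sum_ic_i\,(y^{(i)}-a)$$

is deeper. Put $\pi=p_2\cdots p_k$ and

$$\Lambda_\delta=\{u\in\Lambda\mid p_i^{\delta_i}\text{ divides }u_i\text{ for all active }i\}.$$

This lattice has rank $d$. All points of $y+\pi\Lambda_\delta$ are deeper, and $M_\delta\subseteq x^*+\Lambda_\delta$.

*Flatness.* Work in the affine hull of $L$, where $K'$ avoids $y+\pi\Lambda_\delta$. The flatness theorem gives a non-zero linear form $\varphi$ that is integral on $\pi\Lambda_\delta$ and varies by at most $\omega_d$ on $M_\delta$. The form $\pi\varphi$ is integral on $\Lambda_\delta$, so it takes at most $\pi\omega_d+1$ values on $M_\delta$.

Altogether, $k-1+(\pi\omega_d+1)\ell^{k-1}$ hyperplanes suffice. ∎

*Part 1.* Let $S$ be $n$-polyhedral. By Lemma 2, its minimal elements lie in $V_n^k$. The set $V_n$ has $O(\log n)$ blocks, and $\log_2|V_n|=O(n)$. Split $S\cap V_n^k$ according to the blocks of the coordinates $2,\dots,k$, and apply Lemma 4 to each piece with $L=\mathbb Z^k$. This gives

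$$|\operatorname{Min}S|=O(n^{k(k-1)}\log^{k-1}n). \tag{7}$$

Part 1 follows by Lemma 1(1).

*Computing minimal elements.* We next compute $\operatorname{Min}S$ in time polynomial in $n$ and the number of inequalities defining $S$. Let $N=|V_n|$, and identify each point of $V_n^k$ with its vector of ranks in $\{1,\dots,N\}^k$. The element of a given rank can be found digit by digit, by counting the members of its block in residue classes.

Call a rank vector *feasible* if some point of $S$ is below or equal to it. Every initial segment of $V_n$ in one of our orders is a union of $O(n)$ sets, each an interval intersected with a residue class. So feasibility reduces to polynomially many integer programs in at most $2k$ variables, which Lenstra's theorem decides. Binary search in one coordinate after another turns a feasible vector into a minimal element of $S$ below it.

We now enumerate with this test, in the manner of [11]. Let $F$ be the set of minimal elements found so far. Consider the at most $(|F|+1)^k$ rank vectors $r$ with

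$$r_i\in\{N\}\cup\{f_i-1\mid f\in F\}\quad\text{for all } i.$$

Suppose a minimal element $s$ is missing from $F$. Round each $s_i$ up to the nearest value in this set. The resulting vector is feasible. It is above no $f\in F$, since $s_i<f_i$ for some $i$. Conversely, every feasible vector above no member of $F$ yields a new minimal element. By (7), the enumeration ends in polynomial time.

*Part 2.* A *cell* is a maximal set of non-negative valuations of the integer variables that have the same domain and satisfy the same linear atoms of $P$, in heads as well as bodies. Each cell is $n$-polyhedral. The at most $n$ hyperplanes $\sum_ia_ix_i=d+\frac12$ divide $\mathbb R^k$ into $O(n^k)$ regions, so there are $O(n^k)$ cells. We list them by splitting on one atom at a time and discarding empty parts with Lenstra's algorithm.

Let $W$ consist of the minimal elements of all cells. It is computable in polynomial time. Let $t$ be a stable model in class $C$. Replacing its integer part by another member of the same cell gives a member of $\operatorname{Mod}(C)$. By Lemma 1(1), the integer part of $t$ therefore lies in $W$.

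*Part 3.* Without propositional atoms, whether an interpretation $\langle h,t\rangle$ of non-negative valuations satisfies $\Gamma(P,E)$ depends only on the cells of $h$ and $t$. If a cell contains a valuation strictly below $t$, it contains a member of $W$ strictly below $t$. Hence the stable models are the $t\in W$ with $\langle t,t\rangle\models\Gamma(P,E)$ for which no $h\in W$ strictly below $t$ has $\langle h,t\rangle\models\Gamma(P,E)$. This can be checked in polynomial time. ∎
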